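\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{note*}{Note}
\newcommand{\leqa}{\stackrel{+}{\leq}}
\newcommand{\leqm}{\stackrel{\times}{\leq}}
\newcommand{\geqm}{\stackrel{\times}{\geq}}
\newcommand{\eqm}{\stackrel{\times}{=}}
\newcommand{\MN}{M_{\rm norm}}
\newcommand{\BB}{B\!B}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{\bf Algorithmic Complexity Bounds\\ on Prompting Solomonoff's Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when Solomonoff's predictor $M$, conditioned on a prompt, imitates a
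given computable measure $\mu$. Genewein et al.\ asked whether one short prompt
can keep the error small at all output lengths. The answer is no. For every
Solomonoff prior, even after normalization, one simple $\mu$ stays a fixed total
variation distance away after all prompts of any length. But if the output
length $h$ is chosen first, then $K(\mu,h)+c$ bits suffice, and the first $c$
bits depend only on the accuracy. Earlier bounds were at least linear in $h$.
The least worst-case error of $M$ with $c$ extra bits has the exact order
$\sum_{t>c}2^{-K'(t)}$, where $K'$ is prefix complexity relative to the halting
problem. We also determine which infinite deterministic sequences can be
prompted, with and without normalization.
\end{abstract}

\section{Introduction}\label{secInt}

A sequence predictor can be given a new task without being changed: one feeds it
a string $x$, the prompt, and uses its forecast of what follows. Suitably
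constructed networks are universal in this sense \cite{Petrov,Qiu}. It is
natural to ask the same about Solomonoff's predictor $M$, the Bayes mixture of
all enumerable semimeasures. It learns every computable measure $\mu$ from a
sample \cite{Solomonoff}. Prompting asks for something else, namely that
$M(\cdot|x)$ resemble $\mu$ \emph{started afresh}. One would like $x$ to be
about as long as a program for $\mu$.

Genewein et al.\ \cite[App.\,E]{Genewein} built a special mixture that accepts
programs as prompts. For $M$ itself they observed that many independent $h$-bit
samples of $\mu$ make the forecast of the next $h$ bits accurate. They left open
whether one short prompt can keep the error small at every output length (see
also \cite[Sec.\,1]{Hou}). Hou \cite{Hou} quantified the sample construction for
the normalized predictor. After a history of at most $n$ bits, where $n\ge h$,
prompts of length $O(h[\log(2+n/h)+\log\log(h+4)])$ suffice, with a constant
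depending on $\mu$ and the accuracy. For stationary $\mu$ and the worst history
this is optimal when $n/h$ is large enough. These bounds are at least linear in
$h$, and they say nothing about $h=\infty$.

\paradot{What's new}
We answer the question of \cite{Genewein}. A program for $\mu$ keeps the total
error \emph{bounded} by a constant independent of $\mu$
(Theorem~\ref{thm:prog}). But the error cannot be made \emph{arbitrarily small},
whatever the length of the prompt, and normalization does not help
(Theorem~\ref{thm:no}). The obstruction exists only at $h=\infty$. For every
accuracy there is one string, a \emph{system prompt}, after which $M$ executes
all sampling programs with a finite horizon (Theorem~\ref{thm:sys}). Prompts of
length $K(\mu,h)+O(1)$ therefore suffice. We find the exact trade-off between
this additive constant and the accuracy (Theorem~\ref{thm:rate}). For
deterministic targets and $h=\infty$, normalization decides the answer: $M$ can
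be prompted only to the periodic sequences (Lemma~\ref{lem:per}), and its
normalization to all computable ones (Theorem~\ref{thm:seq}).

The method comes from Chernov, Hutter and Schmidhuber \cite{CHS}, who bounded the
future loss of $M$ after an observed past. Their idea is to build an enumerable
semimeasure that imitates $M$ on the past and $\mu$ on the future. Dominance then
bounds $M(y|x)$, because the probability of the past cancels. In their finer bound
the future is scaled by an explicit level, and the pieces are then completed to a
semimeasure. We use this splice once for Theorem~\ref{thm:prog}, and repeatedly,
at rising levels, for Theorem~\ref{thm:sys}. The lower bounds use semimeasures
that imitate $M$ on the prompt and then hold mass back.

\paradot{Contents}
Sections~\ref{secNot} and~\ref{secSetup} fix the notation and the problem.
Section~\ref{secProg} treats programs as prompts. Section~\ref{secSys} states the
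impossibility theorem and constructs system prompts, and Section~\ref{secLen}
determines their length. The impossibility theorem is proved in
Section~\ref{secProof}. Section~\ref{secDisc} lists what remains open.

\section{Notation \& Definitions}\label{secNot}

Standard facts on complexity can be found in \cite{LV}, and those on martingales
in \cite{Williams}.

\paradot{Strings}
Strings and sequences are binary. We write $\ell(x)$ for length, $\epsilon$ for
the empty string, $x_{1:n}$ and $x_{<n}$ for initial segments, and $\bar b=1-b$
for a bit $b$. If $x$ is a prefix of $z$, possibly equal to it, we write
$x\sqsubseteq z$ and call $z$ a prolongation of $x$. The signs $\leqa$ and
$\leqm$ denote inequality up to an additive and a multiplicative constant.
Logarithms written $\log$ are binary.

\paradot{Semimeasures and hulls}
A semimeasure is a function $\nu\ge0$ on strings with $\nu(\epsilon)\le1$ and
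$\nu(x)\ge\nu(x0)+\nu(x1)$. It is a measure if equality holds in both. We put
$\nu(y|x):=\nu(xy)/\nu(x)$, and $\nu(\alpha):=\lim_n\nu(\alpha_{1:n})$ for
infinite $\alpha$. A real function is \emph{enumerable} if it can be computably
approximated from below. An enumerable semimeasure is the limit of a computable
nondecreasing sequence of rational semimeasures with finite support.

The \emph{hull} of a function $r\ge0$ is
\[
  \hat r(x)\;:=\;\sup_A\sum_{z\in A}r(z),
\]
where $A$ ranges over finite prefix-free sets of prolongations of $x$ (compare
\cite[Sec.\,7]{CHS}). We have $\hat r\ge r$, and $\hat r$ is enumerable if $r$
is. It is a semimeasure if $\hat r(\epsilon)\le1$. If $r\le\nu$ for a
semimeasure $\nu$, then $\hat r\le\nu$.

\paradot{Complexity}
Let $U$ be a universal self-delimiting machine and $K$ its prefix complexity.
With the halting problem as oracle we get $K'$. The coding theorem says that
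$P(t)\leqm2^{K(P)-K(t)}$ for enumerable $P\ge0$ with $\sum_tP(t)\le1$, and it
relativizes to $K'$. Let $\nu_1,\nu_2,\dots$ be the standard enumeration of the
enumerable semimeasures. Then $K(\mu)$ and $K(\mu,h)$ are the minima of $K(i)$
and $K(\langle i,h\rangle)$ over $i$ with $\nu_i=\mu$. For a computable sequence,
$K(\alpha)$ is the least $K(i)$ such that machine $i$ prints $\alpha$. Put
\[
  \BB(n):=\max\{t:K(t)\le n\},\qquad \tau(c):=\sum_{t>c}2^{-K'(t)},
\]
with $\max\emptyset=0$. See \cite{BS} for the relation between busy beavers and
such tails. For fixed integers $a\ge1$, $b\ge0$ we have $K'(at+b)\leqa K'(t)$,
so
\begin{equation}\label{eq:scale}
  \tau(an+b)\;\eqm\;\tau(n).
\end{equation}

\paradot{Supermartingales}
A supermartingale is a function $X\ge0$ on strings with
$X(y)\ge\frac12(X(y0)+X(y1))$. Expectations and ``almost all'' refer to the
uniform measure $\lambda$. Along almost all $\omega$, the values
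$X(\omega_{1:n})$ converge to a finite limit $X^*(\omega)$, and $X^*$ is
integrable.

\section{Setup}\label{secSetup}

\paradot{Solomonoff prior}
Fix any mixture $M=\sum_iw_i\nu_i$ with enumerable weights $w_i>0$ and
$\sum_iw_i\le1$, for instance $w_i=2^{-K(i)}$. Apart from the value at
$\epsilon$, such mixtures are exactly the output distributions of universal
monotone machines \cite{Wood}. Constants may depend on $M$. The upper bounds use
only enumerability and dominance,
\begin{equation}\label{eq:dom}
  M(x)\;\geqm\;2^{-K(i)}\nu_i(x).
\end{equation}
The lower bounds also use that $M-w_i\nu_i$ is a semimeasure. Thus every
enumerable semimeasure $\nu$ has a $w>0$ such that, for all $x,y$,
\begin{equation}\label{eq:rest}
  M(x)-M(xy)\;\ge\;w\,(\nu(x)-\nu(xy)).
\end{equation}
The normalized predictor is the measure with
$\MN(b|x):=M(xb)/(M(x0)+M(x1))$ for bits $b$. By the chain rule,
$\MN(y|x)\ge M(y|x)$ for all strings $x,y$.

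\paradot{Error of a prompt}
Let $\mu$ be a computable measure, the \emph{target}, and let $1\le h\le\infty$
be the \emph{horizon}. The error $e_h(\mu,x)$ is the least $\delta\ge0$ such that
\[
  M(y|x)\;\ge\;(1-\delta)\mu(y)\qquad\mbox{for all $y$ with $\ell(y)\le h$.}
\]
For finite $h$ it is enough to check $\ell(y)=h$. This is a strong requirement.
It bounds the excess log loss of $M$ and $\MN$ by $-\ln(1-\delta)$ on every
outcome. It also bounds by $\delta$ the total variation distance between $\mu$
and $\MN(\cdot|x)$ on $h$ bits. We denote this distance by
$\|P-P'\|:=\sup_A|P(A)-P'(A)|$.

Our lower bounds do not exploit the strength of the requirement. They are stated
either in total variation, or for targets concentrated on one sequence $\alpha$,
where the error is just $1-M(\alpha_{1:h}|x)$.

\section{Program Prompts}\label{secProg}

\paradot{One splice}
In \cite[Thm.\,1]{CHS} the switch from $M$ to the target happens at a fixed
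length $l$ and costs $K(l)$ bits. A self-delimiting program signals its own end,
so for such a prompt the cost disappears.

\begin{theorem}\label{thm:prog}
There is a constant $C$ such that every computable measure $\mu$ has a prompt
$p$ of length $K(\mu)$ with $M(y|p)\ge\mu(y)/C$ for all $y$.
\end{theorem}

\begin{proof}
Put $r(py):=M(p)\nu_{U(p)}(y)$ whenever $U(p)$ halts, and $r:=0$ elsewhere. The
halting programs are prefix free, so $r$ is well defined and
$\hat r(\epsilon)\le\sum_pM(p)\le1$. By (\ref{eq:dom}), $r\le CM$. Take a shortest
$p$ with $\nu_{U(p)}=\mu$ and divide by $M(p)$.
\end{proof}

Samples placed after the program reduce the error. We select them greedily, as
in \cite{Hou}.

\begin{corollary}\label{cor:shots}
For every computable $\mu$, finite $h$ and $0<\delta<1$, some prompt $x$ of length
at most $K(\mu,h)+O(h/\delta)$ has $e_h(\mu,x)\le\delta$.
\end{corollary}

\begin{proof}
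Start from the prompt of Theorem~\ref{thm:prog} for the measure that concatenates
independent $h$-bit samples of $\mu$. While the current prompt $x$ has error
above $\delta$, append an $h$-bit $y$ with $M(y|x)<(1-\delta)\mu(y)$. After $m$
steps the chain rule gives $1/C\le(1-\delta)^m$, so $m\le(\ln C)/\delta$.
\end{proof}

\paradot{Bounded versus vanishing error}
Theorem~\ref{thm:prog} covers all horizons with a fixed error, and
Corollary~\ref{cor:shots} covers one horizon with any error. One cannot have
both, even for the target $1000\dots$. Call $\alpha$ \emph{periodic} if
$\alpha=uuu\dots$ for a nonempty $u$. The following proof delays the output of
$M$, in the spirit of \cite[Thm.\,12]{LHG}.

\begin{lemma}\label{lem:per}
A computable sequence $\alpha$ satisfies $\sup_xM(\alpha|x)=1$ if and only if it
is periodic.
\end{lemma}

\begin{proof}
If $\alpha=uuu\dots$, then $M(\alpha|u^n)=M(\alpha)/M(u^n)\to1$, as $M(\alpha)>0$.

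Let $\alpha$ be non-periodic. Obtain $\pi(z)$ from $z$ by deleting the longest
suffix that is a prefix of $\alpha$. The map $\pi$ is computable, and
$z\sqsubseteq z'$ implies $\pi(z)\sqsubseteq\pi(z')$. Hence
\[
  \nu(v):=\sum\{M(z): z\mbox{ is $\sqsubseteq$-minimal with }v\sqsubseteq\pi(z)\}
\]
is an enumerable semimeasure. Fix $x$. No nonempty suffix $u$ of $x$ has
$u\alpha=\alpha$, so $\pi(x\alpha_{1:n})=x$ for large $n$. This gives
$\nu(x)\ge M(x\alpha)$. It also shows that, for $n\ge1$, the strings counted in
$\nu(x\alpha_{1:n})$ prolong $x\alpha_{1:n}$ without being prefixes of $x\alpha$.
Therefore $\nu(x\alpha_{1:n})\le M(x\alpha_{1:n})-M(x\alpha)\to0$. By
(\ref{eq:rest}), $M(x)-M(x\alpha)\ge wM(x\alpha)$. So $M(\alpha|x)\le1/(1+w)$ for
all $x$.
\end{proof}

\section{More Bounds and System Prompts}\label{secSys}

Lemma~\ref{lem:per} rests on mass that stops producing output, and normalization
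discards such mass. One might therefore hope that $\MN$ can be prompted to every
target. Our first main result excludes this. For a string $y$ of length $n$ put
\[
  \kappa(y)\;:=\;11\,0y_1\,0y_2\cdots0y_n,
\]
and let $\mu^\circ$ be the measure with $\mu^\circ(\kappa(y))=2^{-\ell(y)}$. It
prints $11$ and then alternates zeros with fair coin flips.

\begin{theorem}\label{thm:no}
For every Solomonoff prior $M$ there is a $\delta_0>0$ such that, for all
prompts $x$,
\[
  \|\MN(\cdot|x)-\mu^\circ\|\;>\;\delta_0 .
\]
\end{theorem}

The distance on infinite sequences is the limit of the distances on the first
$h$ bits. So every prompt fails at some finite horizon, and in particular
$e_\infty(\mu^\circ,x)>\delta_0$. The proof is in Section~\ref{secProof}.

\begin{note*}
The constant $\delta_0$ has to depend on $M$. Take $r$ from the proof of
Theorem~\ref{thm:prog} and a rational $0<\eta<1$. The Solomonoff prior
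$\eta M+(1-\eta)\hat r$ satisfies that theorem with $C=1/(1-\eta)$. Thus a prior
can be designed for any one accuracy, but no prior attains all accuracies.
\end{note*}

We turn to finite horizons. The samples in Corollary~\ref{cor:shots} teach $M$ a
single task. It is cheaper to teach it, once, to follow instructions.

\begin{definition}
A \emph{channel} is an enumerable function $Q(y|p)\ge0$ of two strings with the
following properties. The set of \emph{questions}
$\{p:\exists y\ Q(y|p)>0\}$ is prefix free. For each question $p$, the set of
\emph{answers} $\{y:Q(y|p)>0\}$ is prefix free, and $\sum_yQ(y|p)\le1$.
An \emph{example} is a string $[k]py$, where $[k]:=1^k0$ with $k\ge1$ is a
\emph{tag}, $p$ is a question, and $y$ is an answer to $p$.
\end{definition}

\begin{theorem}\label{thm:sys}
For every channel $Q$, every history $x$ and every $k\ge1$ there is a string $s$
such that
\[
  M(y|xsp)\;\ge\;(1-2^{-k})\,Q(y|p)\qquad\mbox{for all $p$ and $y$.}
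\]
It consists of at most $2^k(K(Q,\ell(x))+O(1))$ examples and a final tag.
\end{theorem}

So finitely many examples make $M$ accurate on infinitely many questions at once,
however long and improbable they are. Apply this with $x=\epsilon$ to the
\emph{universal channel}, defined by $Q(y|p):=\nu_i(y)$ if
$U(p)=\langle i,h\rangle$ and $\ell(y)=h$, and $Q(y|p):=0$ otherwise.

\begin{corollary}\label{cor:sys}
For every $\delta>0$ there is a string $s$ such that every computable $\mu$ and
finite $h$ have a program $p$ of length $K(\mu,h)$ with $e_h(\mu,sp)\le\delta$.
\end{corollary}

For instance, rounding $h$ up to a power of two gives prompts of length
$K(\mu)+O(\log\log h)+O_\delta(1)$ for large $h$.

To prove Theorem~\ref{thm:sys} we keep appending examples on which $M$ is wrong,
as in the locking sequence argument of Blum and Blum \cite{Blum}. The task is to
show that this stops. For $\MN$ and deterministic one-bit answers given by a total
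computable rule, that follows from the prediction of selected bits \cite{LHG,BK}.
Those results do not cover random answers or the unnormalized $M$. We splice once
per example and raise the level each time. Whether enough mass is available for
the higher level is undecidable, so we ration it.

\begin{lemma}\label{lem:ration}
From enumerations of reals $a,r_1,r_2,\ldots\ge0$ one can effectively obtain
enumerations of reals $b_j\ge0$ with $\sum_jb_j\le a$, such that $b_j=r_j$ for all
$j$ whenever $\sum_jr_j\le a$.
\end{lemma}

\begin{proof}
Take rationals $r_j^t\ge0$, nondecreasing in $t$ with limit $r_j$, such that
$r_j^t\le(1-2^{-t})r_j$ and $r^t_j=0$ for $j>t$. The $t$ with $\sum_jr_j^t<a$ form
an enumerable initial segment. Let $b_j$ be the supremum of $r_j^t$ over these
$t$, or $0$ if there are none. Then $\sum_jb_j\le a$. If $\sum_jr_j\le a$, then
either all $t$ qualify, or $a=0$ and all $r_j$ vanish.
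\end{proof}

Fix $Q$ and a length $l$. A \emph{transcript} is a string of length $l$ followed
by finitely many examples. By prefix-freeness it has a unique parsing. If its
tags are $[k_1],\dots,[k_m]$, its \emph{level} is
$L(z):=\prod_j(1-2^{-k_j})^{-1}$. Transcripts without examples are called
\emph{corrective}. Inductively, $z[k]py$ is corrective if $z$ is corrective and
\begin{equation}\label{eq:mistake}
  M(y\,|\,z[k]p)\;<\;(1-2^{-k})\,Q(y|p).
\end{equation}

\begin{lemma}\label{lem:level}
Every corrective transcript $z$ has $L(z)\leqm2^{K(Q,l)}$.
\end{lemma}

\begin{proof}
We define a function $a$ on transcripts, and put $a:=0$ elsewhere. Let
$a(z):=M(z)$ if $\ell(z)=l$. Given $a(z)$, apply Lemma~\ref{lem:ration} to the
numbers $r_{k,p}:=L(z)M(z[k]p)$, where $k\ge1$ and $p$ runs through the
enumerable set of questions. With the resulting $b_{k,p}$ put
\[
  a(z[k]py)\;:=\;b_{k,p}\,Q(y|p).
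\]
Then $a$ is enumerable, uniformly in $Q$ and $l$. The transcripts form a forest,
in which the values of $a$ at the children of $z$ sum to at most $a(z)$. The
values at the roots sum to at most $1$. So $\hat a(\epsilon)\le1$, and by
(\ref{eq:dom})
\[
  a(z)\;\leqm\;2^{K(Q,l)}M(z).
\]
It remains to show that $a(z)\ge L(z)M(z)$ for corrective $z$. This is clear at
the roots. Suppose it holds for $z$. The strings $[k]p$ are prefix free, so
$\sum_{k,p}r_{k,p}\le L(z)M(z)\le a(z)$, and hence $b_{k,p}=r_{k,p}$. If
$z'=z[k]py$ satisfies (\ref{eq:mistake}), then
\[
  a(z')\;=\;L(z)M(z[k]p)\,Q(y|p)\;>\;\frac{L(z)}{1-2^{-k}}\,M(z')\;=\;L(z')M(z').
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sys}]
Let $l=\ell(x)$ and start with $z=x$. While some $p,y$ satisfy
(\ref{eq:mistake}), replace $z$ by $z[k]py$. After $m$ steps $z$ is corrective
and $\ln L(z)\ge m2^{-k}$. By Lemma~\ref{lem:level} the process stops within the
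stated number of steps. Define $s$ by $xs=z[k]$ for the final $z$.
\end{proof}

\section{Length of the System Prompt}\label{secLen}

A system prompt contains few examples, but they may be very long. We now show
that no other way of prompting does better. Define the least worst-case error
with $c$ extra bits as
\[
  \Delta(c)\;:=\;\sup_{\mu,\;h<\infty}\ \min\{e_h(\mu,x):\ell(x)\le K(\mu,h)+c\}.
\]
Here $x$ may have any form and may depend on $\mu$ and $h$ in any way.

\begin{theorem}\label{thm:rate}
$\Delta(c)\eqm\tau(c)$. The upper bound is attained by one system prompt of
length at most $c$, followed by a shortest program for $(\mu,h)$.
\end{theorem}

If $f$ is computable with the halting oracle, then $\tau(f(k))\geqm k^{-2}$. So
the number of extra bits needed for error $2^{-k}$ eventually exceeds every such
$f(k)$.

\begin{proof}
\emph{Upper bound.} Use the universal channel and $l=0$. With the halting oracle
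one can compute $M$ and $Q$ to any precision, and hence enumerate the corrective
transcripts, starting with $\epsilon$. Let $\beta_n\ge1$ be the largest level
among those of length at most $n$ that appear within $n$ steps. By
Lemma~\ref{lem:level}, $\beta_n$ increases to a finite limit $\beta$, which bounds
the level of every corrective transcript. The relativized coding theorem,
applied to the increments $\beta_t-\beta_{t-1}$, gives
$\beta-\beta_n\le C\tau(n)$ for a constant $C$.

We may assume that $c$ is large. Let $n=\lfloor c/2\rfloor$, and let $k$ be the
largest integer with $2^{-k}>C\tau(n)$. Since $n^{-2}\leqm\tau(n)\to0$, we have
$1\le k<n$. Take a corrective $z$ with $\ell(z)\le n$ and $L(z)=\beta_n$. Then
$s:=z[k]$ has length at most $c$. If some $p,y$ satisfied (\ref{eq:mistake}), then
$spy$ would be corrective, with level
\[
  \beta_n/(1-2^{-k})\;\ge\;\beta_n+2^{-k}\;>\;\beta .
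\]
This is impossible. So $\Delta(c)\le2^{-k}\le2C\tau(n)\leqm\tau(c)$ by
(\ref{eq:scale}).

\emph{Lower bound.} Call a position $j\ge2$ a \emph{mark} of a string $z$ if
$z_j=1$ and the $\lceil j/2\rceil$ bits just before it are zeros. Let $J(z)$ be
the last mark of $z$, or $0$ if there is none. We first show that a short prompt
has no late marks. Then we build a semimeasure that loses mass at late marks.

Fix $c$. Let $y=10^h1$, let $\mu$ be concentrated on $y000\dots$, and take horizon
$h+2$. Then $K(\mu,h+2)\leqa K(h)$. Consider any $x$ with
$\ell(x)\le K(\mu,h+2)+c$ and $M(y|x)\ge\frac12$. If $h$ is large, then
$\ell(x)+2\le h$. So $\ell(xy)$ is a mark of $xy$, and it is the first one after
$j:=J(x1)$.

Apply (\ref{eq:dom}) to the measure that is uniform except for $\lceil j/2\rceil$
forced zeros just before position $j$. This gives
\[
  2M(xy)\;\ge\;M(x)\;\ge\;M(x1)\;\geqm\;2^{-K(j)-\ell(x)+j/2}.
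\]
On the other hand, the strings $z$ whose first mark after $j$ is $\ell(z)$ form a
prefix-free set, decidable given $j$. Let $P_j(m)$ be the sum of $M(z)$ over those
of them that end in $10^m1$. Then $\sum_mP_j(m)\le1$, so
$M(xy)\le P_j(h)\leqm2^{K(j)-K(h)}$. Together,
\begin{equation}\label{eq:short}
  K(h)+j/2-2K(j)\;\leqa\;\ell(x).
\end{equation}
Since $\ell(x)\leqa K(h)+c$ and $2K(j)\leqa j/6$, we obtain
$J(x)\le j\le3c+c_0$, with $c_0$ independent of $c$ and $h$.

For an infinite sequence $\omega$ and each $t$, run $U$ for $t$ steps with program
tape $\omega$. As oracle use the part of the halting set enumerated in $t$ steps.
Let $T(\omega)\le\infty$ be the supremum of the outputs of these runs, or $0$ if
there are none. The function $G(n):=\lambda\{T>n\}$ is enumerable and
nonincreasing. If a prefix of $\omega$ is a program for $m$ with the true oracle,
then all late runs output $m$, so $m\le T(\omega)<\infty$. Hence
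\[
  G(n)-\lim_{h\to\infty}G(h)\;=\;\lambda\{n<T<\infty\}\;\ge\;\tau(n).
\]
As $J$ does not decrease under prolongation, $\nu(z):=M(z)G(J(z))$ is an
enumerable semimeasure. Now (\ref{eq:rest}) and $J(xy)\ge h$ give
\[
  1-M(y|x)\;\ge\;w\,\bigl(G(3c+c_0)-G(h)\bigr).
\]
Letting $h\to\infty$, we get
$\Delta(c)\ge\min\{\frac12,\,w\tau(3c+c_0)\}\geqm\tau(c)$.
\end{proof}

Inequality (\ref{eq:short}) also shows that the main term $K(\mu,h)$ is optimal.
For these targets it cannot be lowered by more than a constant, even at error
$\frac12$.

One case is left: the normalized predictor with a deterministic target and an
infinite horizon. Here system prompts exist, in contrast to both
Lemma~\ref{lem:per} and Theorem~\ref{thm:no}. The proof sends mass to the places
where $M$ errs, as do the constructions in \cite{LHG,BK}. The added difficulty is
that a correct answer never ends.

\begin{theorem}\label{thm:seq}
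For every $k\ge2$ there is a string $s$ with $\ell(s)\le\BB(k+O(\log k))$ such that
every computable sequence $\alpha$ has a program $p$ of length $K(\alpha)$ with
\[
  \MN(\alpha|sp)\;\ge\;1-2^{-k}.
\]
Conversely, if $\MN(\alpha|x)\ge1-2^{-k}$ for some $\alpha$ and $x$, then
$\ell(x)\ge\BB(k-O(1))$.
\end{theorem}

\begin{proof}
Let $\alpha^p$ be the finite or infinite output of machine $U(p)$, and let $u^p_t$
be the part printed in $t$ steps. At step $t$ we consider only the finitely many
$p$ on which $U$ has halted. With rational approximations $M_t\uparrow M$, put
\[
  D_t(z,p):=\sum_{j\le\ell(u^p_t)}M_t(zp\,\alpha^p_{<j}\,\bar\alpha^p_j).
\]
This is the mass seen to deviate from $\alpha^p$ after the prompt $zp$.

Fix $n$. We move a unit of mass, always from strings to their prolongations.
Initially it lies at $\epsilon$, the only \emph{depot} of generation $0$. A depot
$z$ created with mass $a(z)>0$ keeps one pile for each $p$. At its step $t$ it
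moves this pile to $zpu^p_t$ and tops it up to $2^nD_t(z,p)$. At the first $t$
with $2^n\sum_pD_t(z,p)\ge a(z)$, the depot \emph{runs dry}. It then moves the
piles to the strings $zpu_t^p$ and adds its remaining mass to one of them. The
nonempty piles become depots of the next generation. Let $\nu(v)$ be the limit of
the mass lying on prolongations of $v$. This is a semimeasure, enumerable given
$n$, so $M\geqm n^{-2}\nu$.

Suppose $z$ runs dry at step $t$. Its children and the deviating strings counted
in the $D_t(z,p)$ together form a prefix-free set. Hence
\[
  M(z)\;\ge\;2^{-n}a(z)+\sum_{z'\text{ child of }z}M(z').
\]
If all depots of generations below $m$ run dry, then generation $m$ is finite,
has total mass $1$, and its values of $M$ sum to at most $1-m2^{-n}$. So there is
a first generation $m<2^n$ containing a depot $s$ that never runs dry. The list
of this generation is computable from $n$ and $m$. Therefore
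$\ell(s)\le\BB(n+O(\log n))$.

Let $\alpha=\alpha^p$ be infinite and $D=\lim_tD_t(s,p)$. Then
$\nu(sp\alpha_{1:j})\ge2^nD$ for every $j$, and so
\[
  1-\MN(\alpha|sp)\;\le\;\sum_j\frac{M(sp\,\alpha_{<j}\bar\alpha_j)}{M(sp\,\alpha_{1:j})}
  \;\leqm\;\frac{D}{n^{-2}2^nD}\;=\;n^22^{-n}.
\]
A suitable $n=k+O(\log k)$ makes the error at most $2^{-k}$.

For the converse, put $r(zb):=M(z)/2$ for all $z$ of length $t-1$ and bits $b$.
Dominance over $\hat r$ gives the known bound $M(b|z)\geqm2^{-K(t)}$, a case of
\cite[Thm.\,1]{CHS}. Apply it to the wrong bit at position $t$ of $x\alpha$. We
get $2^{-k}\geqm2^{-K(t)}$ for all $t>\ell(x)$, which is the claim.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:no}}\label{secProof}

We construct a component $\nu$ of $M$ that follows the rest of $M$ through the
prompt and then biases one coin flip. The rest of $M$ is much heavier and can
cancel the bias. So $\nu$ releases its mass leaf by leaf in a block of $d$ flips,
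and waits after each leaf until the bias is cancelled. Cancelling all the way
through would take mass proportional to $d$. Filling a tree from left to right in
this manner goes back to Hutter and Muchnik \cite{HM}; see also \cite{LH}. They
obtain a bias along one sequence. We need it along almost all sequences, after
every prompt, and of a size independent of the prompt.

For any index $i$ we can find a rational $w$ with $0<w\le w_i/2$. Then
$R:=M-w\nu_i$ is a semimeasure, enumerable uniformly in $i$, and $M/2\le R\le M$.
From $w$ and $R$ we will enumerate a function $r\le R$ and put $\nu:=\hat r$. This
is a semimeasure for every $i$. By the recursion theorem we may choose $i$ with
$\nu_i=\nu$, so that
\[
  M\;=\;R+w\nu .
\]
Let $R_t\uparrow R$ be rational semimeasures with finite support, and put
$d:=\lfloor64/w\rfloor+1$.

\paradot{Construction}
The string $x\kappa(y)$ determines $x$ and $y$, because $\kappa(y)$ begins at the
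last occurrence of $11$. We run a separate process for each $x$. Fix $x$, call
the strings $y$ \emph{nodes}, and define the supermartingales
\[
  \rho_t(y)\;:=\;2^{\ell(y)}R_t(x\kappa(y)).
\]
To \emph{serve} $y$ with amount $a$ means to raise $r(x\kappa(y))$ to
$2^{-\ell(y)}a$. We do this only when $a\le\rho_t(y)$, which ensures $r\le R$. Let
$g$ be the least supermartingale that is at least $a$ at each node served with
amount $a$ so far. Explicitly,
\begin{equation}\label{eq:g}
  g(y)\;=\;2^{\ell(y)}\sup_A\sum_{z\in A}r(x\kappa(z)),
\end{equation}
over finite prefix-free sets $A$ of prolongations of $y$. Put $F:=\rho_t+wg$. This
is a supermartingale that never decreases in time. Since $g\le\rho_t$, we have
$F\le2\rho_t$.

A \emph{base} is a node $b$ whose length is divisible by $d$. Its \emph{block}
consists of the nodes $bv$ with $\ell(v)\le d$. Those with $\ell(v)=d$ are its
\emph{leaves}, and the others are \emph{inner}. The block is
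\emph{$a$-balanced} if $|F(y0)-F(y1)|<wa/8$ for all inner $y$.

At any time a base carries at most one open \emph{sweep}, which has an amount
$a>0$. At stage $t$ we visit the bases with $\rho_t(b)>0$ in order of length. We
skip $b$ if a proper prefix of $b$ carries an open sweep. Otherwise we apply the
one rule below that fits, if any.
\begin{enumerate}
\item No sweep is open at $b$, and $a:=\min\rho_t(bv)>2\max g(bv)$, both extrema
  being over the leaves. Open a sweep with amount $a$, and serve the
  lexicographically first leaf with $a$.
\item A sweep with amount $a$ is open at $b$, and $\rho_t(b)>8a$. Close it.
\item A sweep with amount $a$ is open at $b$, $\rho_t(b)\le8a$, and the block is
  $a$-balanced. Serve the lexicographically next leaf with $a$.
\end{enumerate}
Each stage involves finitely many pairs $(x,b)$, so $r$ is enumerable.

\begin{claim}\label{cl:sweep}
Whenever rule 3 applies, the sweep has a leaf left to serve.
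\end{claim}

Successive amounts at a base $b$ more than double, and they are at most
$2^{\ell(b)+d}$. So each base opens finitely many sweeps. Let $Z$ be the set of
$\sqsubseteq$-minimal bases that carry a sweep which is never closed.

\begin{claim}\label{cl:cover}
Almost every sequence has a prefix in $Z$.
\end{claim}

We first deduce the theorem from these claims. From now on $\rho$, $g$ and $F$
denote the limits in time, unless a moment is specified.

Let $b\in Z$, and let $a$ be the amount of its last sweep. All sweeps at proper
prefixes of $b$ get closed, so eventually $b$ is never skipped. Rule 2 never
applies to this sweep, and by Claim~\ref{cl:sweep} rule 3 applies finitely often.
Since the block is finite, it follows that
\begin{equation}\label{eq:stuck}
  \rho(b)\le8a\qquad\mbox{and}\qquad
  |F(y0)-F(y1)|\ge wa/8\ \mbox{ for some inner $y$.}
\end{equation}

Let $\delta:=\|\MN(\cdot|x)-\mu^\circ\|$. For measures $P,P'$ and a prefix-free set
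$A$ on which both are positive, the triangle inequality gives
\[
  \sum_{u\in A}P(u)\,\|P(\cdot|u)-P'(\cdot|u)\|\;\le\;2\|P-P'\|.
\]
Apply this with $P=\mu^\circ$ and $A=\kappa(Z)$. By Claim~\ref{cl:cover} the
weights sum to $1$. So for some $b\in Z$ the two laws conditioned on $\kappa(b)$
are within $2\delta$. Apply the inequality again, to these conditional laws and
a single string. For every $y$ in the block of $b$, the two laws conditioned on
$\kappa(y)$, or on $\kappa(y)0$, are then within $\gamma:=2^{d+2}\delta$.

Put
$f(y):=2^{\ell(y)}M(x\kappa(y))=\rho(y)+w2^{\ell(y)}\nu(x\kappa(y))$.
We compare $f$ with $F$ on this block. The process for $x$ contributes
$2^{-\ell(y)}g(y)$ to $\nu(x\kappa(y))$. A string $x'\kappa(y')$ with $x'\ne x$
that prolongs $x\kappa(y)$ contains a later occurrence of $11$. It therefore
prolongs $x\kappa(y)u$ for some minimal $u$ with $\mu^\circ(\kappa(y)u)=0$. Since
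$r\le M$, all other processes together contribute at most
\[
  \sum_uM(x\kappa(y)u)\;\le\;M(x\kappa(y))\sum_u\MN(u|x\kappa(y))
  \;\le\;\gamma\,M(x\kappa(y)).
\]
Hence $0\le f(y)-F(y)\le\gamma f(y)$ on the block.

Take $y$ from (\ref{eq:stuck}). We have
$\MN(0|x\kappa(y)0)=f(y0)/(f(y0)+f(y1))$, and this is within $\gamma$ of
$\frac12$. So $|f(y0)-f(y1)|\le2\gamma(f(y0)+f(y1))$. Using
$f(b)\le2\rho(b)\le16a$, we get
\[
  wa/8\;\le\;|F(y0)-F(y1)|\;\le\;3\gamma\,(f(y0)+f(y1))
  \;\le\;3\gamma\,2^df(b)\;\le\;48\gamma\,2^da .
\]
Thus $\delta\ge w4^{-d}/1536$. This bound does not depend on $x$, which proves
Theorem~\ref{thm:no}.

\begin{proof}[Proof of Claim~\ref{cl:sweep}]
While the sweep at $b$ is open, no other sweep serves a proper prolongation of
$b$. So $g$ stays below $a/2$ at each leaf until the sweep serves it, and then
becomes $a$. At any other node $y\ne b$ of the block, $g(y)$ is the average of $g$
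over the leaves prolonging $y$, because only bases are ever served.

Suppose all leaves have been served and the condition of rule 3 holds again. For
a node $y$ of the block, let $t(y)$ be the first visit to $b$ at which that
condition holds after the last leaf prolonging $y$ was served. Values at $t(y)$
are taken before the next leaf is served. We show by induction that
\[
  F(y)\;\ge\;j\,wa/4\quad\mbox{at the moment $t(y)$,}\qquad
  \mbox{where } j=\ell(b)+d-\ell(y).
\]
This is trivial for leaves. Let $y$ be inner and $m=(j-1)wa/4$. At $t(y0)$ we have
$F(y0)\ge m$, so $F(y1)\ge m-wa/8$ by balance. Between $t(y0)$ and $t(y1)=t(y)$
all leaves prolonging $y1$ are served, so $g(y1)$ grows by at least $a/2$. Hence
at $t(y)$ we have $F(y1)\ge m+3wa/8$, and $F(y0)\ge m+wa/4$ by balance. The
supermartingale inequality completes the induction.

At $t(b)$ this gives $F(b)\ge dwa/4>16a$. But the condition of rule 3 implies
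$F(b)\le2\rho_t(b)\le16a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cover}]
Since $R\ge M/2$, and $M$ dominates the measure that prints $x$ and then follows
$\mu^\circ$, the function $\rho$ is bounded away from $0$. So $\rho^*>0$.

Let $S$ be the set of nodes $y$ that are ever served with an amount above
$\rho(y)/4$. Let $V_j$ be the set of sequences with no prefix of length at least
$j$ in $S$. We claim that for $\ell(y)\ge j$,
\begin{equation}\label{eq:reduce}
  g(y)\;\le\;\rho(y)/4\;+\;\bigl(\rho(y)-\E[\rho^*1_{V_j}\,|\,y]\bigr).
\end{equation}
Take a set $A$ in (\ref{eq:g}). The nodes of $A\setminus S$ contribute at most
$\rho(y)/4$, as $\rho$ is a supermartingale. The nodes of $A\cap S$ contribute at
most $\sum_{z\in A\cap S}2^{\ell(y)-\ell(z)}\rho(z)$. Start $\rho$ at $y$ and stop
it on $A\cap S$. Sequences in $V_j$ are never stopped. By Fatou's lemma for the
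stopped supermartingale, the last sum plus $\E[\rho^*1_{V_j}|y]$ is at most
$\rho(y)$. This proves (\ref{eq:reduce}). By L\'evy's upward theorem, the bracket
in (\ref{eq:reduce}) tends to $0$ along almost all $\omega\in V_j$. Hence
\begin{equation}\label{eq:quarter}
  g^*\le\rho^*/4\qquad\mbox{almost everywhere on }\textstyle\bigcup_jV_j.
\end{equation}

Next, let $X$ be $\rho$ or $g$, and let $\eta>0$. At a base that has a leaf with
$|X(bv)-X(b)|>\eta$, a random sequence enters such a leaf with probability at
least $2^{-d}$. Since $X$ converges almost surely, the conditional
Borel--Cantelli lemma shows that almost every sequence meets only finitely many
such bases. So along the bases $b$ of almost every $\omega$,
\begin{equation}\label{eq:leaves}
  \min_{\ell(v)=d}\rho(bv)\to\rho^*(\omega)\qquad\mbox{and}\qquad
  \max_{\ell(v)=d}g(bv)\to g^*(\omega).
\end{equation}

Now let $\omega$ lie outside all these null sets, and suppose it has no prefix in
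$Z$. Then every sweep at a prefix of $\omega$ gets closed. If a prefix $bv$ of
$\omega$ is in $S$, it was served with some $a>\rho(bv)/4$ by such a sweep at $b$,
and so $\rho(b)>8a>2\rho(bv)$. Since $\rho$ has a positive finite limit along
$\omega$, this happens finitely often. Thus $\omega\in V_j$ for some $j$.

By (\ref{eq:quarter}) and (\ref{eq:leaves}), some base $b$ on $\omega$ has
$\min\rho(bv)>2\max g(bv)$. The same inequality then holds at all late stages.
Wait until the finitely many sweeps at prefixes of $b$, including $b$, have all
been closed. Then rule 1 opens a further sweep at $b$, a contradiction.
\end{proof}

\section{Discussion}\label{secDisc}

\paradot{Conclusion}
The table shows which prompt lengths suffice to reach an arbitrary error
$\delta>0$. The constants $c_\delta$ do not depend on the target or the horizon.
\begin{center}
\begin{tabular}{l|c|c}
target & $M$ & $\MN$\\\hline
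measure, finite horizon & $K(\mu,h)+c_\delta$ & $K(\mu,h)+c_\delta$\\
infinite sequence & none, unless periodic & $K(\alpha)+c_\delta$\\
measure, infinite horizon & none in general & none in general
\end{tabular}
\end{center}
The last row answers the question of \cite{Genewein}. The positive entries are
existence statements. By Theorems~\ref{thm:rate} and~\ref{thm:seq}, the system
prompts constructed there have no computable length bound. When $h$ is moderate,
Corollary~\ref{cor:shots} is the more useful result.

\paradot{Other predictors}
Theorem~\ref{thm:sys} holds for every enumerable semimeasure that satisfies
(\ref{eq:dom}). Its proof uses that the predictor dominates a semimeasure built
from the predictor itself. It would be interesting to know whether
resource-bounded mixtures have enough of this closure to admit system prompts.

\paradot{More open problems}
We have not determined the exact order of $\Delta(c)$ when $M$ is replaced by
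$\MN$. The upper bound $\tau(c)$ carries over, but the proof of the lower bound
does not. We also do not know which computable measures can be prompted for $\MN$
at infinite horizon. All point masses can and $\mu^\circ$ cannot. Measures with
two atoms are the simplest remaining case.

\end{document}
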